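# The Optimal Spacing Margin of Mixed-Autonomy Traffic PDE Systems with Nearly Equal Class Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yu, Auriol and Pereira studied backstepping ramp metering for two-class traffic in which the spacing of Autonomous Vehicles (AVs) follows a Markov chain. This paper determines how large the spacing variation can be when AVs and Human-driven Vehicles (HVs) travel at nearly the same speed. We use their linearized congested model, with unequal impact areas and a fixed irreducible chain with constant rates. As the relative speed gap $\Delta$ tends to zero, the margin of the nominal backstepping law is of exact order $\Delta$. The best mean-square margin over all causal ramp controllers is asymptotic to an explicit constant times $\Delta\sqrt{\ln(1/\Delta)}$. Adding one mode-dependent term to the nominal law attains this constant. At zero gap, with unequal relaxation times, some smooth initial states acquire an infinite second moment immediately, whatever the control.

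## 1. Introduction

In dense traffic, AVs and HVs have few opportunities to overtake each other and move at similar speeds. Some multi-class models assume a common speed from the outset [1]. Boundary control of the two-class Aw-Rascle-Zhang (ARZ) model, however, relies on distinct speeds. Burkhardt, Yu and Krstic [2] observed that three characteristic speeds merge when the class speeds agree, and designed their controller away from that case. Zhang, Yu, Auriol and Pereira [3] made the AV spacing a Markov chain and gave a smallness condition for mean-square stability under the nominal controller. They describe their margin as qualitative.

Sufficient conditions for Markov-jumping hyperbolic systems are also given in [4, 5, 6] and, with input delay, in [7]. The backstepping results [5, 6, 7] concern diagonal systems whose state is continuous at jumps. In the traffic model, the diagonalizing coordinates themselves jump. Amin, Hante and Bayen [8] treated non-diagonal switched systems under a commutativity assumption and gave examples of instability caused by switching. We know of no earlier bound on the spacing margin that applies to every controller.

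The main result of this paper is the optimal margin, including its leading constant, as the speed gap vanishes for a fixed constant-rate chain. A relative spacing jump of size $\epsilon$ mixes the three downstream waves with strength $\epsilon/\Delta$, but sends only a part of size $\epsilon$ upstream. The margin is reached when the amplification along the road compensates for this weak return. We also find the order of the nominal margin, and the Gevrey threshold for finite second moments at zero gap.

Several ideas have earlier sources. Noise levels beyond which no controller succeeds are known in finite dimension as the uncertainty threshold principle [9]. Energy growth in randomly time-varying media is studied in [10]. Concentrating solutions along rays to obstruct decay is classical [11], as is the use of frequency-dependent energies for weakly hyperbolic equations [12].

Section 2 presents the model. Section 3 defines the controllers and states the theorems. Section 4 contains the Lyapunov analysis, Section 5 the instability proofs, and Section 6 the zero-gap case.

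## 2. Stochastic traffic model with a small speed gap

### 2.1 Linearized model

Class $m=1$ denotes HVs and $m=2$ denotes AVs. Each class has an equilibrium density $\rho_m^*>0$, a relaxation time $\iota_m>0$ and an impact area $a_m>0$. The road has length $L$ and width $W$.

The mode $j(t)\in\{1,\dots,r\}$, $r\ge2$, is an irreducible Markov chain with constant rates $\tau_{jl}$, where $\tau_{jj}=0$. Let $\bar\tau=\max_j\sum_l\tau_{jl}$. The AV impact area is proportional to $\ell+s_2$, where $\ell$ is the vehicle length and $s_2$ the spacing. We write
$$a_2^j=a_2^0(1+\epsilon\sigma_j),\qquad\text{that is,}\qquad s_2^j-s_2^0=\epsilon\sigma_j(\ell+s_2^0).$$
The numbers $\sigma_1,\dots,\sigma_r\in[-1,1]$ are fixed and distinct. The index $0$ denotes the nominal value, with $\sigma_0=0$, and $\sigma_{jl}=\sigma_l-\sigma_j$. Mode indices are omitted when clear.

Put $\theta_m=a_m\rho_m^*/W$, and let $A=\theta_1+\theta_2$ be the area occupancy. The speed laws $V_{e,m}$ give $u_m=V_{e,m}(A)$ and $b_m=-V_{e,m}'(A)$. Let $n_m$ be the relative density perturbation, $v_m$ the velocity perturbation, and $\alpha=\theta_1n_1+\theta_2n_2$. The linearized system of [3], for $z=(n_1,n_2,v_1,v_2)$, is
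$$(\partial_t+u_m\partial_x)n_m=-\partial_xv_m,\qquad(\partial_t+u_m\partial_x)(v_m+b_m\alpha)=-\frac{v_m+b_m\alpha}{\iota_m},\tag{1}$$
with the boundary conditions
$$n_1=n_2=\rho_1^*v_1+\rho_2^*v_2=0\quad\text{at }x=0,\tag{2}$$
$$F_jz(L,t)=U(t),\qquad F_jz:=\sum_m\rho_m^*(u_m^jn_m+v_m).\tag{3}$$
As in [3], $z$ is continuous at jumps of the mode.

**Assumption 1.** The speed laws are $V_{e,2}=V$ and $V_{e,1}=V+\Delta\Gamma$, where $V$ and $\Gamma$ are fixed and smooth near $A^0$. With $u=V(A^0)$ and $b=-V'(A^0)$,
$$u>0,\qquad\mu:=A^0b-u>0,\qquad\Gamma(A^0)=u+\mu,\qquad a_2^0\ne a_1.$$

The condition $\mu>0$ means that traffic is congested. The normalization of $\Gamma$ gives $\Delta=(u_1^0-u_2^0)/(u+\mu)$. Greenshields laws that differ only in their free-flow speeds are an example.

Define
$$p_m=\theta_m^0/A^0,\qquad\chi=1+p_1^2+p_2^2,\qquad H=(\tau_{jl}\sigma_{jl}^2)_{j,l=1}^r.$$
The matrix $H$ is nonnegative and irreducible. Let $\varrho>0$ be its spectral radius and $\mathfrak h$ a positive vector with $H\mathfrak h=\varrho\mathfrak h$.

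Unless stated otherwise, $\epsilon$ and $\Delta>0$ are small, $\kappa=\epsilon/\Delta$, and the constants $c$, $C$ and $O(\cdot)$ are independent of $\epsilon$ and $\Delta$. The norm $\|\cdot\|$ is that of $L^2(0,L)$.

### 2.2 Riemann coordinates

Let $\lambda_m=u_m$ for $m=1,2$, and let $\lambda_3>\lambda_4$ be the roots of $\sum_m\theta_mb_m/(u_m-\lambda)=1$. For $k=3,4$, set
$$d_{mk}=u_m-\lambda_k,\qquad\Pi_k=\sum_m\frac{\theta_mb_m}{d_{mk}^2},\qquad\pi_{mk}=\frac{\theta_mb_m}{\Pi_kd_{mk}^2},$$
and define
$$w_m=\alpha+\frac{v_m}{b_m},\qquad w_k=\sum_m\pi_{mk}\Big(\frac{d_{mk}n_m}{b_m}-w_m\Big).\tag{4}$$
Applying $\partial_t+\lambda_k\partial_x$ to the last bracket gives $-d_{mk}^2\partial_xn_m/b_m+d_{mk}\partial_x\alpha+w_m/\iota_m$. The derivatives cancel in the sum, so
$$(\partial_t+\lambda_m\partial_x)w_m=-\frac{w_m}{\iota_m},\qquad(\partial_t+\lambda_k\partial_x)w_k=\sum_m\frac{\pi_{mk}}{\iota_m}w_m.\tag{5}$$
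We write $w^j$ for the coordinates of $z$ in mode $j$, and $w=w^{j(t)}$. We also set $\mu_j=-\lambda_4^j$, $\iota_3=\iota_4=\infty$, and
$$w^+=(w_1,w_2,w_3)^{\mathsf T},\qquad g=(p_2,p_1,1),\qquad\psi=gw^+,\qquad\mathbf e=(1,1,-1,0)^{\mathsf T}.$$

**Lemma 1.**

(a) *We have $\lambda_2<\lambda_3<\lambda_1$, with gaps at least $c\Delta$. Up to $O(\epsilon+\Delta)$, these three speeds equal $u$, and $\mu_j$ equals $\mu$. Condition (2) reads $w^+(0)=Qw_4(0)$ with $|Q_1|\ge c$. The coefficients $\lambda_i,\pi_{mk},Q$ are bounded and differ by $O(\epsilon)$ between modes.*

(b) *We have $|\alpha|+|v_1|+|v_2|\le C|w|$. For $j,l\in\{0,\dots,r\}$,*
$$\Delta\theta_2^0n_2=-\psi^j+O(\epsilon+\Delta)|w^j|,\tag{6}$$
$$w^l=w^j+\epsilon\sigma_{jl}\theta_2^0n_2\,\mathbf e+O(\epsilon)|w^j|.\tag{7}$$
*In particular,*
$$w^{l,+}=w^{j,+}-\kappa\sigma_{jl}\psi^j\mathbf e^++O\big(\kappa(\epsilon+\Delta)\big)|w^j|.\tag{8}$$

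(c) *Write $w^l=M^{lj}w^j$. For distinct $j,l\ge1$, we have $\max_{i\le3}|M^{lj}_{4i}|\ge c\epsilon$.*

**Proof.** Here "smooth" means smooth in $(\theta_2,\Delta)$ near the base point $(\theta_2^0,0)$.

The substitution $d_{13}=(u_1-u_2)\vartheta$ turns the equation for $\lambda_3$ into
$$\theta_1b_1/\vartheta+\theta_2b_2/(\vartheta-1)=\Delta\Gamma(A).$$
At $\Delta=0$ it has the simple root $\vartheta=\theta_1/A$. The root $\lambda_4$ is simple at $\Delta=0$, with $d_{m4}=Ab_2$. Hence $\vartheta$, $\lambda_4$ and $\pi_{mk}$ are smooth, and the claims about speeds follow.

Let $X=(\Delta\theta_2^0n_2,v_1,v_2,\alpha)$. From (4),
$$w_k=\frac1{\Pi_kd_{1k}}\Big(\alpha+\frac{u_1-u_2}{d_{2k}}\theta_2n_2\Big)-\sum_m\pi_{mk}w_m.$$
For $k=3$, the two fractions are $\Delta$ times a smooth function and a smooth function, with base values $p_2$ and $-1/p_2$ for these functions. For $k=4$, the first is smooth and equals $1$ whenever $\Delta=0$. The second is $\Delta$ times a smooth function with base value $1$. Thus $w=\mathcal TX$ with $\mathcal T$ smooth. At the base point,
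$$w_m=\alpha+v_m/b,\qquad w_3=-X_1-p_2w_1-p_1w_2,\qquad w_4=\alpha+X_1-p_1w_1-p_2w_2.$$
This map is invertible, which gives $|X|\le C|w|$ and (6).

The last column of $\mathcal T$ equals $\mathbf e$ whenever $\Delta=0$, so it is $\mathbf e+O(\Delta)$. A change of mode alters $\mathcal T$ by $O(\epsilon)$. In $X$ it alters only $\alpha$, by $\kappa\sigma_{jl}X_1$. This proves (7), and (8) follows.

Condition (2) says that $X$ is a multiple of $(0,1/\rho_1^*,-1/\rho_2^*,0)$. At the base point this vector has $w_1\neq0$ and $w_4=(a_2^0-a_1)/(WA^0b)\ne0$. Hence $Q$ is smooth and $|Q_1|\ge c$.

For (c), take $n_1=n_2=0$. Then $w_4$ is a smooth nonzero multiple of $v_1+Bv_2$, where $B=\theta_2d_{14}^2/(\theta_1d_{24}^2)$ and $\partial B/\partial\theta_2=1/\theta_1+O(\Delta)$. The choice $(v_1,v_2)=(-B^j,1)$ gives $w_4^j=0$, $|w^j|\le C$ and $|w_4^l|\ge c\epsilon$. ∎

The state with $w=(0,0,0,1)$ has $n_m=b_m/d_{m4}$ and $v_m=-b_m$. The coefficient of $w_4$ in $F_jz$ is therefore $q_j=\lambda_4\sum_m\rho_m^*b_m/d_{m4}$, which has a nonzero limit as $\epsilon,\Delta\to0$.

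### 2.3 Well-posedness and control objective

Fix a filtration with respect to which $j(t)$ is Markov with the given rates. A *causal controller* assigns to each initial state and mode a progressively measurable input $U$ with locally square-integrable paths. It may be nonlinear or randomized, and it may use the whole history of the state and the mode.

In each mode, (5) has nonzero speeds and the boundary conditions determine the incoming variables. The standard theory [13, Appendix A], applied between jumps, gives a unique pathwise solution in $C([0,\infty);L^2)$ with locally square-integrable traces. The objective is
$$\mathbb E\|z(t)\|^2\le\varsigma e^{-\zeta t}\|z(0)\|^2\qquad(t\ge0),\tag{9}$$
with one constant $\varsigma$ for all initial states and modes. This constant may depend on $\epsilon$ and $\Delta$.

We repeatedly use the compensation formula. For a nonnegative predictable $f$, with the sum taken over jump times $t'$,
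$$\mathbb E\sum_{t'\le T}f\big(t',j(t'^-),j(t')\big)=\mathbb E\int_0^T\sum_l\tau_{j(t)l}\,f(t,j(t),l)\,dt.\tag{10}$$

## 3. Backstepping controllers and their mean-square margins

### 3.1 Backstepping transformation

Write $(K*f)(x)=\int_0^xK(x-x')f(x')\,dx'$, and define
$$\beta^j=w_4^j-K_1*w_1^j-K_2*w_2^j-K_4*w_4^j,\qquad\beta=\beta^{j(t)}.$$
In mode $j$, integration by parts gives
$$\begin{aligned}(\partial_t-\mu_j\partial_x)\beta={}&\sum_m\Big[\frac{\pi_{m4}}{\iota_m}+(u_m+\mu_j)K_m(0)\Big]w_m+\Big[\mu_jK_4-\sum_mu_mQ_mK_m\Big]\beta(0,t)\\&+\sum_m\Big[(u_m+\mu_j)K_m'+\frac{K_m-\pi_{m4}K_4}{\iota_m}\Big]*w_m.\end{aligned}\tag{11}$$
Choose the kernels so that all brackets vanish for $j=0$. This is an initial value problem for a linear $2\times2$ ODE. By Lemma 1, the kernels are bounded in $C^1$ uniformly in $\Delta$. By uniqueness for the kernel equations [14], they are the kernels of [2, 3] written in our coordinates.

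### 3.2 Nominal and corrected control laws

The nominal law of [3] and our corrected law are
$$U_0=F_0z(L,t)-q_0\beta^0(L,t),\qquad U_1=U_0+\sum_m\rho_m^*\big(u_m^{j(t)}-u_m^0\big)n_m(L,t).$$
Under $U_1$, condition (3) becomes $\beta^0(L)=0$.

Under $U_0$, it becomes $q_0\beta^0(L)=-(F_j-F_0)z(L)$. We have $u_m^j-u_m^0=-\epsilon\sigma_j\theta_2^0\big(b+O(\epsilon+\Delta)\big)$ and
$$\rho_1^*n_1+\rho_2^*n_2=W\big[\alpha/a_1+\theta_2n_2(1/a_2-1/a_1)\big].$$
By (6), the outlet condition under $U_0$ is therefore
$$\beta^0(L)=\kappa\sigma_j\big(R\psi(L)+O(\epsilon+\Delta)|w(L)|\big),\tag{12}$$
with a fixed constant $R\ne0$.

We use these laws only when $\kappa(\epsilon+\Delta)$ is small. Both outlet conditions can then be solved for $w_4(L)$, and the closed loops are well posed.

### 3.3 Main results

Define
$$\boxed{\ \epsilon_*(\Delta)=\Delta\sqrt{\frac{2u\,\ln(1/\Delta)}{(1+p_1^2+p_2^2)\,\varrho\,L}}\ }$$

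**Theorem 1.** *Let Assumption 1 hold, with the chain of Section 2.1.*

(i) *For each $\gamma\in(0,1)$ and $\zeta>0$ there is $\Delta_0>0$ such that $U_1$ achieves (9) whenever $0<\Delta<\Delta_0$ and $0\le\epsilon\le\gamma\epsilon_*(\Delta)$.*

(ii) *For each $\gamma>1$ there are $\Delta_0,\bar\epsilon>0$ such that no causal controller achieves (9), even with $\zeta=0$, whenever $0<\Delta<\Delta_0$ and $\gamma\epsilon_*(\Delta)\le\epsilon\le\bar\epsilon$.*

**Theorem 2.** *Under the same hypotheses there are constants $0<c_0<C_0$ with the following property. For all small $\Delta>0$, the law $U_0$ achieves (9) with some $\zeta>0$ if $\epsilon\le c_0\Delta$. It fails to achieve (9), even with $\zeta=0$, if $\epsilon=C_0\Delta$.*

**Theorem 3.** *Under the same hypotheses, let $\Delta=0$ and $\iota_1\ne\iota_2$, and fix any sufficiently small $\epsilon>0$. With constants depending on $\epsilon$, the solution of (1) on the whole line satisfies*
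$$\mathbb E|\hat z(\xi,t)|^2\le C(1+|\xi|)^{6/5}e^{Ct(1+|\xi|)^{2/5}}|\hat z(\xi,0)|^2.\tag{13}$$
*If $z(\cdot,0)=(\theta_2f,-\theta_1f,0,0)$, with $\theta_2$ taken in the initial mode, then for each $t>0$ and all sufficiently large $|\xi|$,*
$$\mathbb E|\hat z(\xi,t)|^2\ge c\,e^{ct|\xi|^{2/5}}|\hat f(\xi)|^2.\tag{14}$$
*On the line, compactly supported data of Gevrey order below $5/2$ thus keep a finite second moment. On the road, if $f\in C_c^\infty(0,L)$ is not of Gevrey order $5/2$, then $\mathbb E\|z(t)\|^2=\infty$ for all small $t>0$, whatever is done at the two ends.*

**Remark 1.** The hypothesis of [3] is $\mathbb E|s_2(t)-s_2^0|\le\epsilon^\star$. Here $|s_2(t)-s_2^0|\le\epsilon(\ell+s_2^0)$ surely, so any threshold $\epsilon^\star$ valid for $U_0$ over these spacing processes is $O(\Delta)$. The Lyapunov analysis in [3] applies the nominal gains to the Riemann variables of the current mode. That variant is a causal controller and is covered by Theorem 1(ii).

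## 4. Lyapunov analysis

Set $\delta=\epsilon$ under $U_1$ and $\delta=\kappa$ under $U_0$. In this section $\delta$ and $\kappa(\epsilon+\Delta)$ are small. Constants may depend on $\zeta$ and $\gamma$.

### 4.1 Target system in mode $j$

By (8), the integrands in $\beta$ make jumps of size $\kappa$. To see that $\beta$ itself jumps only by $O(\epsilon)$, we add the cumulative AV density to the state:
$$\Phi(x,t)=\int_0^xn_2(x',t)\,dx',\qquad y=(w^+,\Phi).$$
The function $\Phi$ is continuous at jumps. By (1) and (2),
$$(\partial_t+u_2\partial_x)\Phi=v_2(0,t)-v_2,\qquad\Phi(0,t)=0.\tag{15}$$
For $\nu\ge1$, let $\|f\|_\nu^2=\int_0^Le^{-\nu x}|f|^2dx$.

**Lemma 2.** *In mode $j$, with constants independent of $\nu$,*
$$\|w\|_\nu\le C(\|y\|_\nu+\|\beta\|),\qquad\|(\partial_t-\mu_j\partial_x)\beta\|\le C\epsilon(\|y\|+|\beta(0)|),$$
$$\|\beta^l-\beta\|\le C\epsilon(\|y\|+\|\beta\|),\qquad|\beta(L)|\le C\delta(|y(L)|+\|y\|+\|\beta\|).$$

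**Proof.** Volterra inversion gives $|w_4(x)|\le|\beta(x)|+C\int_0^x(|\beta|+|w^+|)$. The weight is decreasing, so the first bound follows. The second holds because the brackets in (11) are $O(\epsilon)$.

By (7), for $0\le l\le r$,
$$\beta^l-\beta=-\epsilon\sigma_{jl}\theta_2^0(K_1+K_2)*n_2+O(\epsilon)(|w|+\|w\|).$$
Since $K*n_2=K(0)\Phi+K'*\Phi$, we get the pointwise bound
$$|\beta^l-\beta|\le C\epsilon(|y|+|\beta|+\|y\|+\|\beta\|).$$
This proves the third bound. For the fourth, take $l=0$ and $x=L$, use $\beta^0(L)=0$ or (12), and absorb the term $C\delta|\beta(L)|$. ∎

### 4.2 Energy estimates

Fix $T>0$ and write $\langle f\rangle=\mathbb E\int_0^Te^{\zeta t}f(t)\,dt$. Let $I_0$ be the initial value of $\|y\|^2+\|\beta\|^2$, and define
$$\begin{aligned}\mathcal B&=e^{\zeta T}\mathbb E\|\beta(\cdot,T)\|^2+\big\langle\|\beta\|^2+\beta(0,t)^2\big\rangle,\\\mathcal Y&=e^{\zeta T}\mathbb E\|y(\cdot,T)\|_\nu^2+\big\langle\nu\|y\|_\nu^2+e^{-\nu L}|y(L,t)|^2\big\rangle,\\\Psi&=\big\langle\mathfrak h_{j(t)}\|\psi\|_\nu^2\big\rangle.\end{aligned}$$
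These quantities are finite. Indeed, the pathwise bounds grow at most geometrically with the number of jumps, which is dominated by a Poisson variable.

**Lemma 3.** *For all $\nu$ above a fixed constant, and with $C$ independent of $\nu$ and $T$,*
$$\mathcal B\le C(I_0+\delta^2e^{\nu L}\mathcal Y),\qquad\mathcal Y\le C(I_0+\mathcal B+\kappa^2\Psi).\tag{16}$$

**Proof.** Let $V_\beta=\int_0^Le^{\nu_0x}\beta^2dx$, where $\nu_0$ is fixed with $\mu_j\nu_0\ge\zeta+\bar\tau+2$ for all $j$. By Lemma 2, between jumps,
$$\dot V_\beta\le-(\zeta+\bar\tau+1)V_\beta-\mu_j\beta(0)^2+C\delta^2\big(|y(L)|^2+\|y\|^2+\|\beta\|^2+\beta(0)^2\big).$$
A jump increases $V_\beta$ by at most $V_\beta+C\epsilon^2(\|y\|^2+\|\beta\|^2)$. Integrate with the weight $e^{\zeta t}$, apply (10), and absorb the small terms in $\beta$. Since $\|y\|^2\le e^{\nu L}\|y\|_\nu^2$, the first inequality follows.

All components of $y$ travel downstream. By (5), (15) and Lemma 2,
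$$\tfrac d{dt}\|y\|_\nu^2\le-c\nu\|y\|_\nu^2-ce^{-\nu L}|y(L)|^2+C\big(\|y\|_\nu^2+\|\beta\|^2+\beta(0)^2\big).$$
By (8), the value of $\|y\|_\nu^2$ after a jump is at most $C(\kappa^2\|\psi\|_\nu^2+\|y\|_\nu^2+\|\beta\|^2)$. Integrating in the same way gives the second inequality for large $\nu$. ∎

The optimal constant comes from the next estimate.

**Lemma 4.** *Extend $f\in L^2(0,L)$ by zero. As $\epsilon,\Delta\to0$ and $\nu\to\infty$, uniformly in $f$ and the mode,*
$$\int_0^\infty e^{\zeta t}\Big\|\sum_{i\le3}g_i\mathbf e_if(\cdot-\lambda_it)\Big\|_\nu^2dt\le\frac{\chi+o(1)}{\nu u}\|f\|_\nu^2.$$

**Proof.** Enlarge the spatial integral to $\mathbb R$ and apply Plancherel's theorem to $e^{-\nu x/2}f$. The multiplier is
$$\sum_{i,k\le3}\frac{g_i\mathbf e_i\,g_k\mathbf e_k}{\nu(\lambda_i+\lambda_k)/2-\zeta+\mathrm i\xi(\lambda_i-\lambda_k)}.$$
Replacing the real part of each denominator by $\nu u$ costs $o(1/\nu)$, uniformly in $\xi$. The sum then equals
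$$\frac{\chi+2(p_1p_2\varphi_{12}-p_2\varphi_{13}-p_1\varphi_{23})}{\nu u},\qquad\varphi_{ik}=\Big(1+\frac{\xi^2(\lambda_i-\lambda_k)^2}{\nu^2u^2}\Big)^{-1}.$$
Since $\lambda_3$ lies between $\lambda_1$ and $\lambda_2$, we have $\varphi_{12}\le\min(\varphi_{13},\varphi_{23})$. As $p_1+p_2=1$, the bracket in the numerator is negative. ∎

### 4.3 Proof of Theorem 1(i) and of stability in Theorem 2

Under $U_1$, choose $\nu=2\gamma L^{-1}\ln(1/\Delta)$. For $\epsilon\le\gamma\epsilon_*(\Delta)$, as $\Delta\to0$,
$$\frac{\chi\varrho\kappa^2}{\nu u}\le\gamma,\qquad\epsilon^2e^{\nu L}=\kappa^2\Delta^{2-2\gamma}\to0,\qquad\kappa(\epsilon+\Delta)\to0.\tag{17}$$

Split $w^+=P+Z$. Before the first jump, let $P=0$. If the latest jump is $j\to l$ at time $t'$, let
$$P_i(x,t)=-\kappa\sigma_{jl}\mathbf e_i\,\psi\big(x-\lambda_i^l(t-t'),t'^-\big),$$
with $\psi$ extended by zero. Lemma 4, formula (10) and $H\mathfrak h=\varrho\mathfrak h$ give
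$$\big\langle\mathfrak h_{j(t)}\|gP\|_\nu^2\big\rangle\le\frac{(\chi+o(1))\varrho\kappa^2}{\nu u}\Psi\le(\gamma+o(1))\Psi.$$

Between jumps, $Z$ is transported downstream with inflow $Q\beta(0)$ and a source bounded by $C|w^+|$. By (8), a jump resets $\|Z\|_\nu^2$ to at most $C(\|y\|_\nu^2+\|\beta\|^2)$, evaluated before the jump. The energy estimate used for $y$ therefore gives
$$\nu\langle\|Z\|_\nu^2\rangle\le C(I_0+\mathcal B+\mathcal Y/\nu).$$

Since $\psi=gP+gZ$ and $\gamma<1$, the triangle inequality yields $\Psi\le C\langle\|Z\|_\nu^2\rangle$. As $\kappa^2\le C\nu$, we obtain
$$\kappa^2\Psi\le C(I_0+\mathcal B+\mathcal Y/\nu).$$
For small $\Delta$, the second inequality in (16) now gives $\mathcal Y\le C(I_0+\mathcal B)$. The first inequality and (17) then give $\mathcal B+\mathcal Y\le CI_0$, uniformly in $T$. For fixed $\Delta$, the quantity $\|y\|_\nu^2+\|\beta\|^2$ is equivalent to $\|z\|^2$. This proves Theorem 1(i).

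Under $U_0$, fix $\zeta>0$ and let $\kappa\le1$. Since $\Psi\le C\mathcal Y/\nu$, a large fixed $\nu$ gives $\mathcal Y\le C(I_0+\mathcal B)$. The first inequality in (16) closes the estimate when $\kappa\le c_0$ with $c_0$ small. ∎

## 5. Instability analysis

### 5.1 Energy that no causal controller can cancel

Given a path of the chain, we define a branching system of *rays*. Each ray has a family $i\in\{1,\dots,4\}$, a position and an energy.

- Between jumps, a ray moves at speed $\lambda_i$ and its energy decays at rate $2/\iota_i$.
- A ray reaching $x=L$ is deleted.
- A ray of family 4 reaching $x=0$ is replaced by one ray of each family $k\le3$, with energy multiplied by $Q_k^2\lambda_k/\mu_j$.
- At a jump $j\to l$, a ray of family $i$ is replaced by one ray of each family $k$, with energy multiplied by $(M_{ki}^{lj})^2$.

Start with one ray of family 1 and energy 1 at $x_0\in(0,L)$. Let $E(t)$ be the total energy of the rays in $(0,L)$. It does not depend on the control.

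**Lemma 5.** *If a causal controller achieves (9) with $\zeta=0$, then $\sup_T\mathbb EE(T)<\infty$.*

**Proof.** In this proof $\epsilon$, $\Delta$ and $T$ are fixed, and constants may depend on them.

*Step 1: separation.* Almost surely there are finitely many rays up to time $T$. At every jump time they occupy distinct interior points, as we see by induction. Distinct rays of one family stay apart between jumps. Given the past, there are only finitely many times at which two rays would meet or a ray would reach an end. The next jump avoids these times almost surely.

*Step 2: traces.* Apply the controller to the initial state $w=h^{-1/2}\mathbf 1_{[x_0,x_0+h]}(1,0,0,0)$. Let $S_h=\sup_{t\le T}\|w(t)\|^2$. For an affine path $x(t)\in[0,L]$ within a holding interval, (5) gives
$$\frac d{dt}\Big[\int_0^{x(t)}x'w_k^2\,dx'-\int_{x(t)}^L(L-x')w_k^2\,dx'\Big]=L(\dot x-\lambda_k)\,w_k(x(t),t)^2+O(\|w\|^2).\tag{18}$$
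Taking $x\equiv0$ and $x\equiv L$ bounds the boundary traces. The ordinary energy identity then gives
$$S_h\le C\Big(\|z(0)\|^2+\|z(T)\|^2+\sum_{t'\le T}\|z(t')\|^2+\int_0^T\|z\|^2dt\Big).$$
By (9) and (10), $\mathbb ES_h\le C$ uniformly in $h$. Identity (18) also shows that, along a characteristic segment of family $i$ within a holding interval,
$$\int w_k^2\,dt\le CS_h\qquad(k\ne i).\tag{19}$$

*Step 3: other families are negligible near a ray at jump times.* Define
$$f_h(t)=\sum_{\text{rays}}\ \sum_{k\ne i}\ \int_{|x-x_{\rm ray}(t)|\le\sqrt h}w_k(x,t)^2\,dx,$$
where $i$ is the family of the ray and the integral is restricted to the road. By (19) and Fubini's theorem, $\int_0^Tf_h\,dt\le C'\sqrt h\,S_h$. Here $C'$ is finite and depends on the path of the chain, but not on $h$. This integral therefore tends to zero in probability.

The controller is causal, so $f_h(t^-)$ is predictable. By (10) and bounded convergence,
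$$\mathbb E\sum_{t'\le T}\min\{1,f_h(t'^-)\}\le\bar\tau\,\mathbb E\int_0^T\min\{1,f_h\}\,dt\to0.$$
Choose a sequence $h\to0$ along which $hS_h\to0$ and $\sum_{t'\le T}f_h(t'^-)\to0$ almost surely.

*Step 4: propagation.* Fix such a path and a ray in $(0,L)$ at time $T$. Its ancestry is a broken characteristic. Moving the starting point over $[x_0,x_0+h]$ sweeps out a tube of width $O(h)$. By Step 1, for small $h$ this tube avoids the outlet, and its reflections avoid the jump times.

We follow the component $w_i$ of the tube's current family, measured in $L^2$ on the cross-section.

- Between jumps, it is transported and damped at rate $1/\iota_i$. By (19), the other source terms contribute $O(\sqrt{hS_h})$.
- At the inlet, it is multiplied by $Q_k$, while the width is multiplied by $\lambda_k/\mu_j$.
- At a jump, it is multiplied by $M_{ki}^{lj}$. The other components contribute $O(\sqrt{f_h(t'^-)})$.

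Its squared norm at time $T$ therefore converges to the energy of the ray. Tubes of the same final family are disjoint at time $T$ for small $h$, so $\liminf_h\|w(T)\|^2\ge E(T)$.

Fatou's lemma and (9) give $\mathbb EE(T)\le C\varsigma$. This last constant comes only from the equivalence of $\|w\|$ and $\|z\|$, so it is independent of $T$. ∎

### 5.2 Proof of Theorem 1(ii)

Choose $\eta\in(0,1/3)$ with $\gamma':=\gamma^2(1-\eta)(1-3\eta)>1$. Constants may now depend on $\eta$. Put
$$T_1=(1-3\eta)L/u,\qquad T_2=(1-2\eta)(L/u+L/\mu).$$
Start in any mode, with a ray of family 1 and energy 1 at $x_0\in(0,\eta L)$. We show that at time $T_2$ the rays of family 1 in $(0,\eta L)$ have expected total energy at least 2.

*Amplification.* On $[0,T_1]$, keep only the descendants that stay in families 1, 2 and 3. Their positions are $x_0+ut+O(\epsilon+\Delta)$, so none leaves the road. For small $\Delta_0$ and $\bar\epsilon$, the ratio $\kappa$ is large and (8) gives
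$$(M_{ki}^{lj})^2\ge(1-\eta)\kappa^2\sigma_{jl}^2g_i^2\qquad(i,k\le3).$$
Recall that $\sum_ig_i^2=\chi$. If the chain makes exactly the jumps $j_0\to\dots\to j_N$ with $N\ge1$, then at time $T_1$ each of the three families carries energy at least
$$c\prod_{k=1}^N(1-\eta)\chi\kappa^2\sigma_{j_{k-1}j_k}^2.$$
The constant $c$ accounts for the damping and for the first jump, and is independent of $N$. This sequence of jumps has probability at least $e^{-\bar\tau T_1}(T_1^N/N!)\prod_k\tau_{j_{k-1}j_k}$.

Sum over all sequences and use $(H^N\mathbf 1)_j\ge c\varrho^N$. The expectation of the smallest of the three family energies is at least
$$c\big(e^{(1-\eta)\chi\varrho\kappa^2T_1}-1\big)\ge c(\Delta^{-2\gamma'}-1).$$

*Return.* Suppose that $[T_1,T_2]$ contains exactly one jump, at time $T_1+\vartheta/u$ with $0<\vartheta<\eta L$. The retained rays are still on the road at that time. By Lemma 1(c), one of the three families transfers at least $c\epsilon^2$ times its energy to family 4.

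After reflection into family 1, these rays are located at time $T_2$ at
$$(1+u/\mu)(\eta L-\vartheta)-ux_0/\mu+O(\epsilon+\Delta),$$
provided this number lies in $(0,L)$. The leading term exceeds $\eta L$ at $\vartheta=0$ and is negative at $\vartheta=\eta L$. It thus lies in $(\eta L/3,2\eta L/3)$ on an interval of $\vartheta$ of fixed length. Given the past at $T_1$, the event that the only jump falls in this interval has probability at least $c$. Since $|Q_1|\ge c$, reflection and damping cost another constant factor.

The expected returned energy is thus at least $c\epsilon^2(\Delta^{-2\gamma'}-1)$. As $\epsilon\ge\Delta$ and $\gamma'>1$, it exceeds 2 for small $\Delta$. Ray energies are additive, so the Markov property gives $\mathbb EE(kT_2)\ge2^k$ for all $k$. Lemma 5 completes the proof. ∎

### 5.3 Proof of instability in Theorem 2

Fix $\kappa$ and a mode $j$ with $\sigma_j\ne0$, and let $\Delta\to0$. The $O(\cdot)$ terms below may depend on $\kappa$.

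We seek a solution $e^{\Omega t}w(x)$ of the closed loop frozen in mode $j$, with $w(0)=(Q,1)$. Take $\Omega=\mathrm i\omega+\vartheta$, where $\omega\ge\Delta^{-2}$ and $\vartheta$ lies in a compact subset of $\mathbb C$. The speeds differ by at least $c\Delta$, so integrating (5) gives
$$w_i(x)=w_i(0)e^{-(\Omega+1/\iota_i)x/\lambda_i}+O(\Delta).$$
Integration by parts then gives $K_i*w_k=O(\Delta)$. By (7), $\beta^0(L)=w_4(L)+O(\Delta)$.

After division by $e^{\Omega L/\mu_j}$, the outlet condition (12) is an analytic equation in $\vartheta$ of the form
$$1-\kappa G(\omega)e^{-\vartheta T_*}+O(\Delta)=0,\qquad T_*=L/u+L/\mu,$$
where
$$G(\omega)=\sigma_jR\sum_{i\le3}g_iQ_ie^{-L/(\iota_i\lambda_i)}e^{-\mathrm i\omega(L/\lambda_i+L/\mu_j)}.$$
The three delays are distinct, so the mean of $|G|^2$ over $\omega$ is the sum of the squared coefficients. Since $|Q_1|\ge c$, we can choose $\omega\ge\Delta^{-2}$ with $c_1\le|G(\omega)|\le C$, where $c_1>0$ is independent of $\kappa$.

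Take $\kappa=C_0$ with $\ln(c_1C_0)>\bar\tau T_*$. Every sequence $\Delta\to0$ has a subsequence along which $G(\omega)$ converges. The limiting equation has a root with real part above $\bar\tau$. By Hurwitz's theorem, the frozen closed loop has an eigenvalue with $\operatorname{Re}\Omega>\bar\tau$ for all small $\Delta$.

The chain stays in mode $j$ up to time $t$ with probability at least $e^{-\bar\tau t}$. Hence the real or the imaginary part of the eigenfunction produces an unbounded second moment. ∎

## 6. Equal class speeds: proof of Theorem 3

At $\Delta=0$ we have $u_1=u_2$ and $b_1=b_2$ in every mode. Use the coordinates
$$\phi=n_1-n_2,\qquad D=v_1-v_2,\qquad Y=v_2+b_2\alpha,\qquad\bar v=(\theta_1v_1+\theta_2v_2)/A.$$
Take the Fourier transform in $x$ and remove the common phase $e^{-\mathrm i\xi\int_0^tu_2}$. With $k_0=1/\iota_2-1/\iota_1\ne0$, system (1) becomes
$$\dot\phi=-\mathrm i\xi D,\quad\dot D=k_0Y-D/\iota_1,\quad\dot Y=-Y/\iota_2,\quad\dot{\bar v}=\mathrm i\xi Ab_2\bar v+O(|Y|+|D|).\tag{20}$$
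At a jump, $\phi$ and $D$ are unchanged, and $\bar v$ changes by $O(|D|)$. Since $An_2=\alpha-\theta_1\phi$, the new value of $Y$ is
$$k_{jl}\phi+O(|Y|+|D|+|\bar v|),\qquad k_{jl}=-b_2^l\theta_1(\theta_2^l-\theta_2^j)/A^j\ne0.\tag{21}$$

*Upper bound.* Put $\Lambda=(1+|\xi|)^{2/5}$ and
$$\mathcal E=\Lambda^{-1}|\phi|^2+\Lambda^2|D|^2+|Y|^2+|\bar v|^2.$$
By (20), $\dot{\mathcal E}\le C\Lambda\mathcal E$. By (21), a jump multiplies $\mathcal E$ by at most $C\Lambda$. Formula (10) and Gronwall's lemma give $\mathbb E\mathcal E(t)\le e^{C\Lambda t}\mathcal E(0)$, which implies (13).

*Lower bound.* Consider the cone $|Y|+|\bar v|+|D|/h\le\eta|\phi|$, with $h\le1$. Suppose that the state lies in this cone just before a jump, with $\phi=\phi_0$, and that the new mode then lasts for a time $s\in[h,3h]$. Integrating (20) from (21) gives
$$\phi=\phi_0-\mathrm i\xi\big(k_0k_{jl}s^2/2+O(\eta+h)h^2\big)\phi_0,\qquad|Y|+|\bar v|+|D|/h\le C|\phi_0|.$$
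Fix $\eta$ small. If $h$ is small and $|\xi|h^2$ is large, then $|\phi|\ge c|\xi|h^2|\phi_0|$ and the state is again in the cone.

The initial state in (14) has $\phi=A\hat f$ and $Y=D=\bar v=0$. It stays unchanged in these variables until the first jump. For a large constant $K$, set
$$N+1=\lceil t|\xi|^{2/5}/(2K)\rceil,\qquad h=t/(2N+2).$$
As $|\xi|\to\infty$, we have $h\sim K|\xi|^{-2/5}$ and $|\xi|h^2\to\infty$.

With probability at least $e^{-\bar\tau t}(ch)^N$, there is exactly one jump in each window $[2ih-h/2,\,2ih+h/2]$, $1\le i\le N$, and no other jump before $t$. Therefore
$$\mathbb E|\phi(t)|^2\ge e^{-\bar\tau t}(c\,\xi^2h^5)^N|\phi(0)|^2.$$
Choosing $K$ with $cK^5>2$ proves (14).

*Consequences.* Compactly supported functions of Gevrey order $s$ have Fourier transforms bounded by $Ce^{-c|\xi|^{1/s}}$, so (13) is integrable when $s<5/2$. Conversely, if $e^{ct|\xi|^{2/5}}|\hat f|^2$ is integrable for some $t>0$, then $f$ is of Gevrey order $5/2$.

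In physical space, (20) is a triangular system of transport equations, and the jumps act pointwise. Propagation therefore has finite speed. For small $t$, the whole-line solution is supported in a region that neither end of the road can influence. Every solution on the road agrees with it there, which proves the last assertion. ∎

## 7. Conclusion

For the linearized mixed-autonomy model with constant transition rates, tolerance to random AV spacing vanishes with the speed gap between the classes. The nominal backstepping margin is of order $\Delta$. It can be enlarged by a factor of order $\sqrt{\ln(1/\Delta)}$ and by no more, and one correction term attains the optimal constant. The margins are asymptotic, and we give no explicit value of $\Delta_0$. Time-varying rates and the nonlinear model are not covered.

## References

[1] H. M. Zhang and W. L. Jin. Kinematic wave traffic flow model for mixed traffic. *Transportation Research Record*, 1802, 2002.

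[2] M. Burkhardt, H. Yu, and M. Krstic. Stop-and-go suppression in two-class congested traffic. *Automatica*, 125:109381, 2021.

[3] Y. Zhang, H. Yu, J. Auriol, and M. Pereira. Mean-square exponential stabilization of mixed-autonomy traffic PDE system. arXiv:2310.15547.

[4] L. Zhang and C. Prieur. Stochastic stability of Markov jump hyperbolic systems with application to traffic flow control. *Automatica*, 86:29–37, 2017.

[5] J. Auriol, M. Pereira, and B. Kulcsar. Mean-square exponential stabilization of coupled hyperbolic systems with random parameters. *IFAC-PapersOnLine*, 2023.

[6] Y. Zhang, J. Auriol, and H. Yu. Robust boundary stabilization of stochastic hyperbolic PDEs. arXiv:2312.16636.

[7] Y. Zhang, Y. Cao, H. Yu, and L. Liu. Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay. arXiv:2607.02081.

[8] S. Amin, F. M. Hante, and A. M. Bayen. Exponential stability of switched linear hyperbolic initial-boundary value problems. *IEEE Transactions on Automatic Control*, 57(2):291–301, 2012.

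[9] M. Athans, R. Ku, and S. B. Gershwin. The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Transactions on Automatic Control*, 22(3):491–495, 1977.

[10] R. Carminati, H. Chen, R. Pierrat, and B. Shapiro. Universal statistics of waves in a random time-varying medium. *Physical Review Letters*, 127:094101, 2021.

[11] J. V. Ralston. Solutions of the wave equation with localized energy. *Communications on Pure and Applied Mathematics*, 22:807–823, 1969.

[12] F. Colombini, E. Jannelli, and S. Spagnolo. Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. *Annali della Scuola Normale Superiore di Pisa*, 10:291–312, 1983.

[13] G. Bastin and J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

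[14] L. Hu, F. Di Meglio, R. Vazquez, and M. Krstic. Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs. *IEEE Transactions on Automatic Control*, 61(11):3301–3314, 2016.
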